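\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\vx{\mathbf{x}}
\def\vX{\mathbf{X}}
\def\vz{\mathbf{z}}
\def\vb{\mathbf{b}}
\def\ER{Erd\H{o}s--R\'enyi}
\def\std{\textup{\texttt{std}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{When Degrees Suffice: A Short Proof of the \ER{}\\
Fixed-Point Theorem for Graph Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete graph diffusion models usually start sampling from an \ER{} (E-R) graph.
Jamadandi, Keriven and Roumy showed that on such a graph a GAT, GCN or GIN denoiser
predicts nearly constant edge probabilities, unless its node features vary. Their proof
uses two matrix recursions, a separate operator-norm estimate for each architecture, and a
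spectral concentration theorem for sparse random matrices. We give a self-contained
one-page proof. It compares each node with the same network run on a single node, and one
scalar inequality controls the difference for all three architectures. The only
probabilistic step is a binomial tail bound, which we prove. The conclusion is also
stronger: for a $K$-layer GAT at edge density $p$ the factor $(1/p)^K$ disappears, and for
GIN the number of nodes need not be polynomial in the inverse failure probability.
\end{abstract}

\section{Introduction}
Discrete diffusion models such as DiGress \cite{digress} generate a graph by drawing one
with independent edges and repeatedly denoising it with a graph neural network (GNN).
Jamadandi, Keriven and Roumy \cite{jkr} recently identified an obstacle at the start of
this process. Their main result, \cite[Theorem 4.2]{jkr}, bounds the standard deviation of
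the edge probabilities predicted on an E-R graph by a multiple of that of the node
features, plus a small error. With constant features, E-R graphs are therefore approximate
\emph{fixed points} of the denoiser.

The proof in \cite{jkr} works with feature matrices and re-centers them at each layer. This
choice creates two further tasks. The moving centers are random, so a second recursion is
needed to bound them. The message-passing matrices are also random, so their operator norms
must be estimated. For GIN this is done through the spectral concentration theorem of Lei
and Rinaldo \cite{lei}, and for GAT through a Frobenius bound that costs $1/p$ per layer.

Both tasks can be avoided. We use centers that do not depend on the graph, and we take
norms \emph{at each node} before averaging over nodes. The errors are then nonnegative
numbers, so every message-passing weight can be replaced by an upper bound. One upper
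bound serves all three architectures.

This paper makes three contributions.
\begin{enumerate}
\item We prove the fixed-point theorem by a single induction, using only the triangle,
Cauchy--Schwarz and Markov inequalities. The proof cites no other result.
\item We obtain explicit constants, remove the factor $(1/p)^K$ for GAT, and remove the
condition $n\ge C_r\delta^{-r}$ for GIN.
\item We show that two quantities which the original statement leaves implicit, the size
of the features and an upper bound on the attention coefficients, cannot be dispensed with.
\end{enumerate}

\section{Related work}
\paragraph{The fixed-point theorem.}
The theorem and the model are due to \cite{jkr}, whose proof is the only earlier one we
know of the full statement. From it we keep the induction over layers, the use of degree
concentration to control row sums, and the final Lipschitz step from nodes to edges.
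Table~\ref{tab} lists what changes.

\paragraph{GNNs on large random graphs.}
Comparing a GNN with a deterministic limit is an established idea. Keriven, Bietti and
Vaiter \cite{kbv20,kbv21} prove convergence to continuous GNNs, and our one-node network is
their limit for a constant kernel and a constant input. In particular,
\cite[Theorem 1]{kbv21} gives a bound of the kind needed for GIN. These results rest on
spectral concentration and do not cover attention. The one-node sequence also appears in
Adam-Day, Iliant and Ceylan \cite[Section 4.2]{zeroone}, who show that all GCN embeddings
converge to a common vector on dense E-R graphs. Adam-Day et al.\ \cite{constant} obtain
convergence laws for attention and for sparser graphs. The statements of
\cite{zeroone,constant} are asymptotic and assume i.i.d.\ features, whereas the theorem
below is quantitative and allows arbitrary features.

\paragraph{Stability through degrees.}
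It is classical that the operator norm of an adjacency matrix is at most the maximum
degree; this is a case of Schur's test. Gany et al.\ \cite{gany} use it in their stability
bounds for GIN, and bound attention matrices by the square root of the maximum degree. The
latter bound grows with $pn$ on E-R graphs, so it would not suffice here. Our tail bound
for the degrees is Chernoff's standard argument \cite{chernoff}.

\section{Background on GNN denoisers}\label{sec:background}
We use the model of \cite[Appendix B.2]{jkr}, written node by node. The input is an E-R
graph on $n\ge2$ nodes with edge probability $p$. Its adjacency matrix is $A=[a_{ij}]$,
with a self-loop added at every node for GCN, and optionally for GAT. The degrees are
$d_i=\sum_j a_{ij}$. Features are row vectors, and $\norm{\cdot}$ is the Euclidean norm of
a vector or the operator norm of a matrix.

\paragraph{GNNs.}
Let $\vx_i^{(0)}=\vx_i$ be the rows of the input $\vX$. For $k=1,\dots,K$, the network computes
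\begin{equation}\label{eq:gnn}
\vx_i^{(k)}=\sigma\Big(\vx_i^{(k-1)}\theta_0^{(k)}
+\sum_j s_{ij}^{(k)}\vx_j^{(k-1)}\theta_1^{(k)}+\vb^{(k)}\Big),
\end{equation}
where $\sigma$ is $1$-Lipschitz and the weight $s_{ij}^{(k)}$ equals
\[
\frac{a_{ij}}{\sqrt{d_id_j}}\quad\text{(GCN)},\qquad
\frac{a_{ij}}{pn}\quad\text{(GIN)},\qquad
\frac{a_{ij}\,c_k(\vx_i^{(k-1)},\vx_j^{(k-1)})}
{\sum_\ell a_{i\ell}\,c_k(\vx_i^{(k-1)},\vx_\ell^{(k-1)})}\quad\text{(GAT)}.
\]
As in the proof in \cite{jkr}, the attention coefficients satisfy
$0<c_{\min}\le c_k\le c_{\max}$ on the features that occur. We put
$\kappa=c_{\max}/c_{\min}$ for GAT and $\kappa=1$ otherwise. We let $w\ge1$ be an upper
bound on all the norms $\norm{\theta_0^{(k)}}$ and $\norm{\theta_1^{(k)}}$.

\paragraph{Edge predictions.}
The output is $\hat p_{ij}=\varphi(\vx_i^{(K)},\vx_j^{(K)})\in[0,1]$, with $\varphi$
being $L_\varphi$-Lipschitz in each argument. Writing $\bar p$ and $\bar\vx$ for the
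averages of the $\hat p_{ij}$ and of the $\vx_i$, we set
\[
\std(\hat p)^2=\frac1{n^2}\sum_{i,j}(\hat p_{ij}-\bar p)^2,\qquad
\std(\vX)^2=\frac1n\sum_i\norm{\vx_i-\bar\vx}^2 .
\]

\paragraph{The statement to be proved.}
Theorem 4.2 of \cite{jkr} asserts that $\std(\hat p)\lesssim C\,\std(\vX)+\epsilon$ with
probability at least $1-\delta$ in three cases:
\begin{itemize}
\item for GAT, with $C=(1/p)^K$ and $\epsilon=0$, when $pn\gtrsim\log(n/\delta)$;
\item for GCN, with $C=O(1)$, when $pn\gtrsim\epsilon^{-2}\log(n/\delta)$;
\item for GIN, as for GCN, provided also that $n\ge C_r\delta^{-r}$, where $r>0$ is
arbitrary and $C_r$ depends on $r$.
\end{itemize}

\section{Degrees suffice for the fixed-point theorem}
\paragraph{The one-node network.}
On a single node with feature $\bar\vx$ and weight $s_{11}=1$, Equation~\eqref{eq:gnn} becomes
\begin{equation}\label{eq:one}
\vz_0=\bar\vx,\qquad
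\vz_k=\sigma\big(\vz_{k-1}\theta_0^{(k)}+\vz_{k-1}\theta_1^{(k)}+\vb^{(k)}\big).
\end{equation}
Put $M=\sum_{k=0}^{K-1}\norm{\vz_k}$. This number depends only on the network and on
$\bar\vx$. Each $\vz_k$ is a Lipschitz function of $\bar\vx$, so $M\lesssim1+\norm{\bar\vx}$.

\begin{theorem}\label{thm:main}
Let $\delta,\epsilon\in(0,1]$ and $C_0=2L_\varphi(4\kappa w)^K$, and suppose that
\begin{equation}\label{eq:n}
pn\ge16\,\epsilon^{-2}\log(6n/\delta).
\end{equation}
With probability at least $1-\delta$, the following holds simultaneously for all networks
and inputs $\vX$ as in Section~\ref{sec:background}:
\begin{itemize}
\item for a GAT, $\std(\hat p)\le C_0\,\std(\vX)$;
\item for a GCN or a GIN, $\std(\hat p)\le C_0\big(\std(\vX)+M\epsilon\big)$.
\end{itemize}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. Its idea is that when all degrees are
close to $pn$, every edge has weight $O(1/(pn))$ and the weights at each node sum to nearly
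one. The first fact stops a layer from amplifying the distance to the one-node network by
more than a constant. The second stops it from adding more than $O(\epsilon)$.

\paragraph{The original statement follows.}
Since $n/\delta\ge2$, we have $\log(6n/\delta)\le4\log(n/\delta)$. For GAT, take
$\epsilon=1$ in \eqref{eq:n} and use $1\le(1/p)^K$. For GCN and GIN, apply
Theorem~\ref{thm:main} with $\epsilon/\max(1,M)$ in place of $\epsilon$. This gives
\[
\std(\hat p)\le C_0\big(\std(\vX)+\epsilon\big)
\quad\text{when}\quad pn\ge64\max(1,M)^2\,\epsilon^{-2}\log(n/\delta),
\]
with no further condition on $n$. The cases $\delta>1$ and $\epsilon>1$ are trivial, the
latter because $\std(\hat p)\le1$.

\paragraph{No assumption is added.}
For $\vX=\mathbf 1$, the case of interest in \cite{jkr}, $M$ is a constant of the network.
For general $\vX$, the original proof depends in the same way on
$\norm{\vX}_F/\sqrt n\ge\norm{\bar\vx}$, through its Lemma B.2. It also uses $c_{\max}$.
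Neither quantity is displayed in the original statement, but the next lemma shows that it
has to be read with them. The lemma is proved in Appendix~\ref{app:needed} and plays no
part in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:needed}
Let $p=1/2$. In each of the following settings there are a fixed one-layer denoiser and
inputs $\vX$, one for each $n$, such that $\std(\vX)\to0$ but $\std(\hat p)\to1/2$ in
probability:
\textup{(a)} GIN, with no bound on $\bar\vx$;
\textup{(b)} GAT, with $c_1\ge1$ but no upper bound on $c_1$.
\end{lemma}

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & Proof in \cite{jkr} & Proof here\\
\midrule
Center the features & minimization at each layer & fixed sequence \eqref{eq:one}\\
Bound the random centers & second recursion & not needed\\
Bound the GAT matrix & Frobenius norm & entrywise bound \eqref{eq:weights}\\
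Bound the GIN matrix & Lei--Rinaldo \cite[Theorem 5.2]{lei} & the same bound\\
Bound the GCN matrix & normalized Laplacian spectrum & the same bound\\
Concentrate the degrees & cited lemma & proved in Step 1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Every edge probability is close to one number.}
Because the proof works node by node, it also gives a uniform bound (see the remark after
the proof). For constant input features and $q=\varphi(\vz_K,\vz_K)$, on the event of
Theorem~\ref{thm:main},
\begin{equation}\label{eq:uniform}
\max_{i,j}|\hat p_{ij}-q|\le C_0M\epsilon .
\end{equation}
Thus $q$ is the density of the E-R model that the denoiser approximately returns.

\section{Conclusion}
The fixed-point theorem of \cite{jkr} needs only one property of an E-R graph: its degrees
are nearly equal. Comparing each node with a one-node network turns this property into the
theorem, for the three architectures at once and with better constants. Steps 2 to 4 of the
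proof are deterministic, so they apply to any prior whose degrees satisfy
\eqref{eq:degrees}, whether or not its edges are independent.

\paragraph{Limitations and future work.}
Like the original, the theorem concerns one application of a denoiser without
normalization layers or edge modulation. Its constant is exponential in the depth, and it
needs an average degree of order at least $\log n$. Following the whole reverse process
would require controlling how irregularity of the degrees accumulates over many steps,
which we do not attempt.

\newpage
\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Step 1: degrees.}
If $\xi$ is Bernoulli$(p)$ and $|t|\le1$, then
$\mathbb E e^{t(\xi-p)}\le e^{p(e^t-1-t)}\le e^{pt^2}$. Now $d_i-pn$ is the sum of $n-1$
independent copies of $\xi-p$ and the constant $a_{ii}-p\in[-1,1]$. Hence
$\mathbb E e^{t(d_i-pn)}\le e^{1+pnt^2}$. By Markov's inequality with $t=\pm\epsilon/4$
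and by \eqref{eq:n},
\[
\mathbb P\big(\pm(d_i-pn)>\epsilon pn/2\big)\le e^{1-pn\epsilon^2/16}\le\frac{\delta}{2n}.
\]
So with probability at least $1-\delta$,
\begin{equation}\label{eq:degrees}
(1-\epsilon/2)\,pn\le d_i\le(1+\epsilon/2)\,pn\qquad\text{for all }i.
\end{equation}
Fix any graph satisfying \eqref{eq:degrees}. The rest of the proof is deterministic.

\paragraph{Step 2: weights.}
Put $\rho=0$ for GAT and $\rho=\epsilon$ for GCN and GIN. Then
\begin{equation}\label{eq:weights}
0\le s_{ij}^{(k)}\le\frac{2\kappa}{pn}\,a_{ij},
\qquad
\Big|\sum_j s_{ij}^{(k)}-1\Big|\le2\rho .
\end{equation}
Indeed, GAT weights sum to one and are at most $\kappa a_{ij}/d_i$, and $d_i\ge pn/2$. A GCN
or GIN weight is $a_{ij}$ divided by a number in the interval of \eqref{eq:degrees}. This
gives the first bound, and places each row sum between
$\frac{1-\epsilon/2}{1+\epsilon/2}\ge1-\epsilon$ and
$\frac{1+\epsilon/2}{1-\epsilon/2}\le1+2\epsilon$.

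\paragraph{Step 3: the error at one node.}
Let $u_i^{(k)}=\norm{\vx_i^{(k)}-\vz_k}$. We have the identity
\[
\sum_j s_{ij}^{(k)}\vx_j^{(k-1)}-\vz_{k-1}
=\sum_j s_{ij}^{(k)}\big(\vx_j^{(k-1)}-\vz_{k-1}\big)
+\Big(\sum_j s_{ij}^{(k)}-1\Big)\vz_{k-1}.
\]
Subtract \eqref{eq:one} from \eqref{eq:gnn}. Since $\sigma$ is $1$-Lipschitz, this identity
and \eqref{eq:weights} give
\begin{equation}\label{eq:node}
u_i^{(k)}\le w\Big(u_i^{(k-1)}+\frac{2\kappa}{pn}\big(Au^{(k-1)}\big)_i
+2\rho\norm{\vz_{k-1}}\Big).
\end{equation}

\paragraph{Step 4: averaging.}
For $v\in\mathbb R^n$ let $\norm{v}_n=(\frac1n\sum_iv_i^2)^{1/2}$, so that
$\norm{u^{(0)}}_n=\std(\vX)$. By Cauchy--Schwarz and the symmetry of $A$,
\[
\sum_i(Av)_i^2\le\sum_id_i\sum_ja_{ij}v_j^2\le\big(\max_id_i\big)^2\sum_jv_j^2 ,
\]
so $\norm{Av}_n\le\frac32pn\norm{v}_n$. Both sides of \eqref{eq:node} are nonnegative, so
we may take their norms:
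\[
\norm{u^{(k)}}_n\le w(1+3\kappa)\norm{u^{(k-1)}}_n+2w\rho\norm{\vz_{k-1}}
\le4\kappa w\big(\norm{u^{(k-1)}}_n+\rho\norm{\vz_{k-1}}\big).
\]
As $4\kappa w\ge1$, induction yields
\begin{equation}\label{eq:final}
\norm{u^{(K)}}_n\le(4\kappa w)^K\big(\norm{u^{(0)}}_n+M\rho\big).
\end{equation}
Finally, $q=\varphi(\vz_K,\vz_K)$ satisfies
$|\hat p_{ij}-q|\le L_\varphi(u_i^{(K)}+u_j^{(K)})$. The mean minimizes the mean squared
deviation, so
\[
\std(\hat p)\le\Big(\frac1{n^2}\sum_{i,j}(\hat p_{ij}-q)^2\Big)^{1/2}
\le2L_\varphi\norm{u^{(K)}}_n\le C_0\big(\std(\vX)+M\rho\big).
\]
This is the claim for all three architectures. \qed

\paragraph{Remark.}
The maximum norm also satisfies $\norm{Av}_\infty\le\frac32pn\norm{v}_\infty$, so
\eqref{eq:node} gives \eqref{eq:final} in that norm too. For constant features
$u^{(0)}=0$, and \eqref{eq:uniform} follows.

\subsection{Proof of Lemma \ref{lem:needed}}\label{app:needed}
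Take scalar features, $\sigma=\mathrm{id}$, $\theta_0^{(1)}=\vb^{(1)}=0$ and
$\theta_1^{(1)}=1$, so that $x_i^{(1)}=\sum_js_{ij}^{(1)}x_j$. Take
$\varphi(x,y)=|h(x)-h(y)|$ for a Lipschitz function $h:\mathbb R\to[0,1]$. It suffices to
make $h(x_2^{(1)}),\dots,h(x_n^{(1)})$ independent fair bits. By the law of large numbers,
the proportions of pairs with $\hat p_{ij}=0$ and with $\hat p_{ij}=1$ then both tend to
$1/2$ in probability, and so does $\std(\hat p)$.

(a) Let $x_i=n/2$ for all $i$ and $h(x)=\sin^2(\pi x/2)$. Then $\std(\vX)=0$ and
$x_i^{(1)}=d_i$, so $h(x_i^{(1)})$ is the parity of $d_i$. Condition on the edges that avoid
node $1$. For $i\ge2$ this parity is then a fixed bit plus $a_{1i}$ modulo $2$, and the
$a_{1i}$ are independent fair bits.

(b) Use self-loops, $c_1(x,y)=e^{|y|}$ and $h(x)=\min(1,|x|)$. Let $x_1=\log n$ and $x_i=0$
for $i\ge2$, so that $\std(\vX)\le(\log n)/\sqrt n$. For $i\ge2$,
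\[
x_i^{(1)}=a_{1i}\,\frac{n\log n}{n+d_i-1}.
\]
The fraction is at least $(\log n)/2$, which exceeds $1$ for $n\ge8$. Hence
$h(x_i^{(1)})=a_{1i}$. \qed

\end{document}
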